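\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\bs}[1]{\boldsymbol{\mathsf{#1}}}
\newcommand{\bH}{\bs{H}}\newcommand{\bA}{\bs{A}}
\newcommand{\bS}{\bs{S}}\newcommand{\bM}{\bs{M}}
\newcommand{\bF}{\bs{F}}\newcommand{\ba}{\bs{a}}
\newcommand{\bb}{\bs{b}}\newcommand{\bc}{\bs{c}}
\newcommand{\bd}{\bs{d}}\newcommand{\be}{\bs{e}}
\newcommand{\bff}{\bs{f}}\newcommand{\bh}{\bs{h}}
\newcommand{\bp}{\bs{p}}\newcommand{\bq}{\bs{q}}
\newcommand{\bu}{\bs{u}}\newcommand{\bv}{\bs{v}}
\newcommand{\bw}{\bs{w}}\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}\newcommand{\bz}{\bs{z}}
\newcommand{\bO}{\bs{0}}
\newcommand{\HH}{\mathcal{H}}\newcommand{\GG}{\mathcal{G}}
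\newcommand{\NN}{\mathbb{N}}\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pinf}{{+}\infty}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate,1]{label=\textup{(\roman*)},itemsep=0pt}
\setlist[enumerate,2]{label=\textup{(\alph*)},
ref=\textup{(\roman{enumi})(\alph*)},itemsep=0pt}

\begin{document}

\title{\sffamily Warped Proximal Iterations and Asynchronous\\
Projective Splitting without Solvability Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

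\noindent{\bfseries Abstract.}
We remove the assumption that a solution exists from B\`ui's
convergence theorem for inexact warped proximal iterations, and hence
from the asynchronous block-iterative projective splitting method of
Combettes and Eckstein. The iterates are bounded exactly when there is
a solution. Otherwise, under a growth condition on the steps which
holds in the absence of delays and can always be enforced, the
normalized iterates converge strongly to the smallest perturbation of
the data that makes the problem asymptotically solvable. When this
perturbation is nonzero and attained, and the steps are bounded, the
rate is $O(1/\sqrt{n})$. Examples show that this rate is sharp, that a
delay of one iteration can cause exponential divergence in a wrong
direction, and that unbounded iterates, which tend to infinity in
finite dimension, can be recurrent in infinite dimension.

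\bigskip

The warped proximal algorithm of \cite{Jmaa20} (see also
\cite{Gise21}) seeks a zero of a maximally monotone operator by
projecting onto half-spaces built from points in its graph. B\`ui
\cite[Theorem~3]{Bui22} derived from it a weak convergence principle
that covers asynchronous projective splitting. This principle
presupposes that a zero exists, and so do the later results of
\cite{Acnu24,Mada26,Marc26}. For the proximal point algorithm, by
contrast, the asymptotic behavior is known in all cases. We recall it
as a benchmark; see \cite{Roc76a} for \ref{f:1i},
\cite{Bail78,Bruc77,Pazy71} for \ref{f:1ii}--\ref{f:1iii}, and
\cite{Appl24,Park23} for \ref{f:1iv}.

\begin{fact}
\label{f:1}
Let $\bM$ be a maximally monotone operator on a real Hilbert space
$\bH$, let $\bv$ be the element of minimal norm of the closed convex
set $\overline{\ran}\,\bM$, let $\bx_0\in\bH$, and set
$(\forall n\in\NN)$ $\bx_{n+1}=J_{\bM}\bx_n$, where
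$J_{\bM}=(\mathrm{Id}+\bM)^{-1}$.
\begin{enumerate}
\item\label{f:1i}
If $\zer\bM\neq\varnothing$, then $(\bx_n)_{n\in\NN}$ converges weakly
to a zero of $\bM$.
\item\label{f:1ii}
If $\zer\bM=\varnothing$, then $\|\bx_n\|\to\pinf$.
\item\label{f:1iii}
$(\bx_0-\bx_n)/n\to\bv$ and $\bx_n-\bx_{n+1}\to\bv$.
\item\label{f:1iv}
If $\bv\in\ran\bM$, then $\|(\bx_0-\bx_n)/n-\bv\|=O(1/n)$.
\end{enumerate}
\end{fact}

Fact~\ref{f:1} underlies the treatment of infeasible and pathological
problems by the Douglas--Rachford and primal-dual hybrid gradient
methods \cite{Appl24,Banj19,Ryu19}, and it has a counterpart for
randomized coordinate updates \cite{Paen23}. These results all rest on
the nonexpansiveness of a fixed iteration map. No such map is
available for projective splitting \cite{MaPr18,Ecks09}, which
addresses the following system.

\begin{problem}
\label{prob:1}
Let $I$ and $K$ be nonempty finite sets. For $i\in I$ and $k\in K$,
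the data consist of real Hilbert spaces $\HH_i$ and $\GG_k$, maximally
monotone operators $A_i$ on $\HH_i$ and $B_k$ on $\GG_k$, vectors
$z_i^*\in\HH_i$ and $r_k\in\GG_k$, and a bounded linear operator
$L_{k,i}\colon\HH_i\to\GG_k$. One seeks a point in the set $\bs{Z}$,
possibly empty, of all $((x_i)_{i\in I},(v_k^*)_{k\in K})$ such that
\begin{equation}
\label{e:kt}
(\forall i\in I)\;\;z_i^*-\sum_{k\in K}L_{k,i}^*v_k^*\in A_ix_i
\quad\text{and}\quad
(\forall k\in K)\;\;\sum_{i\in I}L_{k,i}x_i-r_k\in B_k^{-1}v_k^*.
\end{equation}
\end{problem}

Our purpose is to determine what remains of Fact~\ref{f:1} for the
scheme of \cite[Theorem~3]{Bui22} and for the asynchronous method of
\cite{MaPr18}. The closest earlier statement known to us is that of
Solodov and Svaiter \cite{Solo99}, whose hybrid projection-proximal
iterates are unbounded when there is no solution. Two tools of the
consistent case are lost. There is no solution with respect to which
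the iterates are Fej\'er monotone, and the displacements
$\bx_{n+1}-\bx_n$ need not vanish, so that delays no longer act as
vanishing perturbations. We therefore begin with an abstract result in
which the perturbations may be as large as the recent displacements.
The iteration of \cite{Bui22} corresponds to $\beta=\pinf$ below; a
finite cap $\beta$ was used in \cite{Mada26} to handle summable
errors. Our notation is that of \cite{Livre1}.

\begin{theorem}
\label{t:1}
On a real Hilbert space $\bH$, let $\bA$ be maximally monotone and let
$\bS$ be bounded and linear with $\bS^*=-\bS$. Fix $\bx_0\in\bH$,
$\varepsilon\in\left]0,1\right[$, $0<\alpha\leq\rho<\pinf$, and
$\beta\in\left]0,\pinf\right]$. Let $(\bF_n)_{n\in\NN}$ be
$\alpha$-strongly monotone $\rho$-Lipschitzian operators from $\bH$ to
$\bH$ and let $(\lambda_n)_{n\in\NN}$ lie in
$[\varepsilon,2-\varepsilon]$. Iterate
\begin{equation}
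\label{e:alg}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\text{choose}\;\bu_n,\;\be_n^*,\;\text{and}\;\bff_n^*\;
\text{in}\;\bH\\
\bu_n^*=\bF_n\bu_n-\bS\bu_n+\be_n^*+\bff_n^*\\
\by_n=(\bF_n+\bA)^{-1}\bu_n^*\\
\ba_n^*=\bu_n^*-\bF_n\by_n\\
\by_n^*=\ba_n^*+\bS\by_n\\
\pi_n=\scal{\bx_n-\by_n}{\by_n^*}\\
\theta_n=
\begin{cases}
\lambda_n\min\{\beta,\pi_n/\|\by_n^*\|^2\},&\text{if}\;\pi_n>0;\\
0,&\text{otherwise}
\end{cases}\\
\bx_{n+1}=\bx_n-\theta_n\by_n^*.
\end{array}
\right.
\end{array}
\end{equation}
Assume that there are $\delta\in\left]0,1\right[$,
$\chi\in\left[0,\pinf\right[$, $P\in\NN$, and a sequence
$0\leq\eta_n\to 0$ such that, for every $n\in\NN$,
\begin{equation}
\label{e:rel}
\begin{cases}
\scal{\bu_n-\by_n}{\bff_n^*}\geq
-\delta\scal{\bu_n-\by_n}{\bF_n\bu_n-\bF_n\by_n}\\
\scal{\ba_n^*+\bS\bu_n-\be_n^*}{\bff_n^*}\leq
\delta\|\ba_n^*+\bS\bu_n-\be_n^*\|^2
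\end{cases}
\end{equation}
and, with the convention $\bx_j=\bx_0$ for $j<0$,
\begin{equation}
\label{e:lag}
\|\bu_n-\bx_n\|+\|\be_n^*\|\leq
\eta_n+\chi\sum_{j=1}^P\|\bx_{n-j+1}-\bx_{n-j}\|.
\end{equation}
Set $\bM=\bA+\bS$, let $\bv$ be the element of minimal norm of
$\overline{\ran}\,\bM$, set $\Theta_n=\sum_{j=0}^{n-1}\theta_j$, and,
whenever $\Theta_n>0$, set
\begin{equation}
\label{e:pq}
\bp_n=\frac{\bx_0-\bx_n}{\Theta_n}\quad\text{and}\quad
\bq_n=-\frac{2}{\Theta_n^2}\sum_{j=0}^{n-1}\theta_j\by_j.
\end{equation}
Then we have the following.
\begin{enumerate}
\item\label{t:1i}
$(\bx_n)_{n\in\NN}$ is bounded if and only if
$\zer\bM\neq\varnothing$. In this case,
$\sum_{n\in\NN}\|\bx_{n+1}-\bx_n\|^2<\pinf$, $\bff_n^*\to\bO$, and
$(\bx_n)_{n\in\NN}$ converges weakly to a zero of $\bM$.
\item\label{t:1ii}
If $\zer\bM=\varnothing$, then $\Theta_n\to\pinf$ and the sequences
$(\bp_n)$ and $(\bq_n)$ are bounded. If, moreover, $\bH$ is
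finite-dimensional, then $\|\bx_n\|\to\pinf$.
\item\label{t:1iii}
If $\zer\bM=\varnothing$ and $\bv=\bO$, then $\bp_n\to\bO$ and
$\bq_n\to\bO$.
\item\label{t:1iv}
Suppose that $\bv\neq\bO$.
\begin{enumerate}
\item\label{t:1a}
$\varliminf\Theta_n/n>0$ and $\varliminf\|\bx_n\|/n>0$.
\item\label{t:1b}
Every weak sequential cluster point $\bq$ of $(\bq_n)$ strongly
separates $\ran\bM$ from $\bO$:
$(\forall\bz^*\in\ran\bM)$ $\scal{\bq}{\bz^*}\geq\|\bv\|^2$.
\item\label{t:1c}
If $\theta_n/\Theta_{n+1}\to 0$, then $\bp_n\to\bv$, $\bq_n\to\bv$,
and $\bx_n/\|\bx_n\|\to-\bv/\|\bv\|$.
\item\label{t:1d}
If $P=0$ or $\beta<\pinf$, then $\sup_{n\in\NN}\theta_n<\pinf$, so
that \ref{t:1c} applies.
\item\label{t:1e}
If $\sup_{n\in\NN}\theta_n<\pinf$ and $\bv\in\ran\bM$, then
$\|\bp_n-\bv\|+\|\bq_n-\bv\|=O(1/\sqrt{n})$.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
By \cite[Corollaries~25.5(i) and~21.14]{Livre1}, $\bM$ is maximally
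monotone and $\overline{\ran}\,\bM$ is convex. For every $n\in\NN$, we
have $\by_n^*\in\bM\by_n$, and the projection theorem gives
\begin{equation}
\label{e:v}
\scal{\bv}{\by_n^*-\bv}\geq 0,\quad\text{hence}\quad
\|\by_n^*-\bv\|\leq\|\by_n^*\|.
\end{equation}
Denote the right-hand side of \eqref{e:lag} by $\omega_n$ and set
\begin{equation}
s_n=\|\bx_{n+1}-\bx_n\|,\quad
\xi_n=\|\bx_n-\by_n\|+\|\by_n^*\|,\quad
\Sigma_n=\sum_{j=0}^{n-1}s_j^2,\quad
Q_n=\Theta_n+\sum_{j=0}^{n-1}\theta_j^2.
\end{equation}
Thus $s_n=\theta_n\|\by_n^*\|$ for $n\geq 0$, and $s_n=0$ for $n<0$.
The letter $C$ stands for strictly positive constants, which may change
from line to line and depend only on $\varepsilon$, $\alpha$, $\rho$,
$\beta$, $\delta$, $\chi$, $P$, $\|\bS\|$, and $\sup_n\eta_n$. We first
establish three groups of estimates.

\emph{Estimates for one iteration.}
Fix $n\in\NN$, and set $d_n=\|\bu_n-\by_n\|$ and
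\begin{equation}
\bh_n=\ba_n^*+\bS\bu_n-\be_n^*=\bF_n\bu_n-\bF_n\by_n+\bff_n^*.
\end{equation}
The first inequality in \eqref{e:rel} gives
$\scal{\bu_n-\by_n}{\bh_n}\geq(1-\delta)\alpha d_n^2$. The second gives
$\|\bh_n\|^2\leq\rho d_n\|\bh_n\|+\delta\|\bh_n\|^2$, so that
$\|\bh_n\|\leq Cd_n$. Since $\by_n^*=\bh_n-\bS(\bu_n-\by_n)+\be_n^*$,
we obtain
\begin{equation}
\label{e:f}
\xi_n\leq C(d_n+\omega_n)\quad\text{and}\quad
\|\bff_n^*\|\leq Cd_n\leq C(\xi_n+\omega_n).
\end{equation}
As $\bS$ is skew, we also have
\begin{equation}
\pi_n=\scal{\bu_n-\by_n}{\bh_n+\be_n^*}+\scal{\bx_n-\bu_n}{\by_n^*}
\geq(1-\delta)\alpha d_n^2-C\omega_n(d_n+\omega_n).
\end{equation}
Young's inequality and \eqref{e:f} then yield
\begin{equation}
\label{e:A}
\xi_n^2\leq C\big(\max\{\pi_n,0\}+\omega_n^2\big).
\end{equation}
Suppose that $\pi_n>0$. If $\theta_n=\lambda_n\pi_n/\|\by_n^*\|^2$,
then $\pi_n\leq\|\by_n^*\|s_n/\varepsilon$. If
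$\theta_n=\lambda_n\beta$, then
$\pi_n\leq\|\bx_n-\by_n\|s_n/(\varepsilon\beta)$. In both cases
$\pi_n\leq C\xi_ns_n$, and also $\pi_n\leq\xi_n\|\by_n^*\|$. Hence,
whatever the sign of $\pi_n$, \eqref{e:A} implies that
\begin{equation}
\label{e:B}
\xi_n\leq C\big(\min\{s_n,\|\by_n^*\|\}+\omega_n\big).
\end{equation}
Next, $s_n^2\leq(2-\varepsilon)\theta_n\pi_n$, and therefore
\begin{equation}
\label{e:C}
2\theta_n\pi_n-s_n^2\geq\frac{\varepsilon}{2}s_n^2.
\end{equation}
Expanding the square, we deduce that
\begin{equation}
\label{e:D}
(\forall\bz\in\bH)\quad
\|\bx_{n+1}-\bz\|^2+\frac{\varepsilon}{2}s_n^2\leq
\|\bx_n-\bz\|^2+2\theta_n\scal{\bz-\by_n}{\by_n^*}.
\end{equation}

\emph{Estimates in a frame drifting along $-\bv$.}
We have $\theta_j\min\{s_j,\|\by_j^*\|\}=s_j\min\{\theta_j,1\}
\leq s_j\sqrt{\theta_j}$. Thus, \eqref{e:B} and the Cauchy--Schwarz
inequality give
\begin{equation}
\label{e:E}
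\sum_{j=0}^{n-1}\theta_j\xi_j\leq
C\big(\sqrt{Q_n\Sigma_n}+\Theta_n\big).
\end{equation}
Take $(\bz,\bz^*)\in\gra\bM$, and set $\nu=\|\bz^*-\bv\|$ and
$\bw_n=\bx_n-\bz+\Theta_n\bv$. By \eqref{e:v} and the monotonicity of
$\bM$,
\begin{align}
\scal{\bw_n}{\by_n^*-\bv}
&\geq\scal{\bx_n-\bz}{\by_n^*-\bz^*}+\scal{\bx_n-\bz}{\bz^*-\bv}
\nonumber\\
&\geq\scal{\bx_n-\by_n}{\by_n^*-\bz^*}-\nu\|\bx_n-\bz\|
\nonumber\\
&\geq\pi_n-\xi_n\|\bz^*\|-\nu\big(\|\bw_n\|+\Theta_n\|\bv\|\big).
\end{align}
Since $\bw_{n+1}=\bw_n-\theta_n(\by_n^*-\bv)$, it follows from
\eqref{e:v} and \eqref{e:C} that
\begin{equation}
\label{e:w}
\|\bw_{n+1}\|^2+\frac{\varepsilon}{2}s_n^2\leq\|\bw_n\|^2
+2\theta_n\xi_n\|\bz^*\|
+2\nu\theta_n\big(\|\bw_n\|+\Theta_n\|\bv\|\big).
\end{equation}
Set $W_n=\max_{0\leq m\leq n}
(\|\bw_m\|^2+\varepsilon\Sigma_m/2)^{1/2}$. Summing \eqref{e:w} over
the first $m$ indices, using \eqref{e:E}, and maximizing over
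$m\leq n$, we get
\begin{equation}
W_n^2\leq\|\bx_0-\bz\|^2+C\|\bz^*\|\big(\sqrt{Q_n}\,W_n+\Theta_n\big)
+2\nu\Theta_n\big(W_n+\Theta_n\|\bv\|\big).
\end{equation}
We solve this quadratic inequality for $W_n$. The quantity
$V_n=\max_{0\leq m\leq n}\|\bx_m+\Theta_m\bv\|+\sqrt{\Sigma_n}$, which
does not depend on $(\bz,\bz^*)$, is at most $CW_n+\|\bz\|$, and hence
\begin{equation}
\label{e:F}
V_n\leq C\Big(\|\bx_0\|+\|\bz\|+\|\bz^*\|\sqrt{Q_n}
+\sqrt{\|\bz^*\|\Theta_n}+\big(\nu+\sqrt{\nu\|\bv\|}\big)\Theta_n\Big).
\end{equation}

\emph{Estimates for $\bp_n$ and $\bq_n$.}
Suppose that $\Theta_n>0$. We have
$\Theta_n(\bp_n-\bv)=\bx_0-(\bx_n+\Theta_n\bv)$ and, because
$\Theta_n^2=\sum_{j=0}^{n-1}(2\theta_j\Theta_j+\theta_j^2)$,
\begin{equation}
\Theta_n^2(\bq_n-\bv)=\sum_{j=0}^{n-1}\big(
2\theta_j(\bx_j-\by_j)-2\theta_j(\bx_j+\Theta_j\bv)
-\theta_j^2\bv\big).
\end{equation}
In view of \eqref{e:E}, this shows that
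\begin{equation}
\label{e:G}
\|\bp_n-\bv\|+\|\bq_n-\bv\|\leq\frac{4V_n}{\Theta_n}
+\frac{C\big(\sqrt{Q_n}\,V_n+\Theta_n\big)+\|\bv\|Q_n}{\Theta_n^2}.
\end{equation}

\ref{t:1i}:
Suppose first that some $\bz\in\bH$ satisfies
\begin{equation}
\label{e:cut}
(\forall n\in\NN)\quad\scal{\bz-\by_n}{\by_n^*}\leq 0.
\end{equation}
By \eqref{e:D}, $(\|\bx_n-\bz\|)_{n\in\NN}$ is nonincreasing and
$\sum_ns_n^2<\pinf$. Hence $\omega_n\to 0$, and \eqref{e:B} and
\eqref{e:f} give $\xi_n\to 0$ and $\bff_n^*\to\bO$. Since $\gra\bM$ is
sequentially closed in the weak$\times$strong topology
\cite[Proposition~20.38(ii)]{Livre1}, every weak sequential cluster
point of the bounded sequence $(\bx_n)_{n\in\NN}$ is a zero of $\bM$.
In particular, $\zer\bM\neq\varnothing$.

If $\zer\bM\neq\varnothing$, every zero satisfies \eqref{e:cut}, and
weak convergence follows from \cite[Theorem~5.5]{Livre1}. For the
converse, we truncate $\bM$ as in \cite{Roc76a}. Let $R>\|\by_0\|$. The
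sum of $\bM$ and of the normal cone operator of the closed ball
$B(\bO;R)$ is maximally monotone with bounded domain, and thus has a
zero $\bz_R\in B(\bO;R)$ \cite[Corollaries~25.5(ii)
and~21.25]{Livre1}. By monotonicity,
\begin{equation}
\label{e:zR}
\big(\forall(\by,\by^*)\in\gra\bM\big)\quad
\|\by\|\leq R\;\Rightarrow\;\scal{\bz_R-\by}{\by^*}\leq 0.
\end{equation}
If $(\bx_n)_{n\in\NN}$ is bounded, then so is $(\by_n)_{n\in\NN}$ by
\eqref{e:B}, and $\bz_R$ satisfies \eqref{e:cut} for $R$ large.

\ref{t:1ii}--\ref{t:1iii}:
If $(\Theta_n)_{n\in\NN}$ were bounded, so would be $(Q_n)_{n\in\NN}$
and, by \eqref{e:F}, $(\bx_n)_{n\in\NN}$, contrary to \ref{t:1i}.
Hence $\Theta_n\to\pinf$ and
$\kappa=\varlimsup\sqrt{Q_n}/\Theta_n$ lies in $[0,1]$. Divide
\eqref{e:F} by $\Theta_n$, let $n\to\pinf$, and then let
$\bz^*\to\bv$ in $\ran\bM$. This gives
$\varlimsup V_n/\Theta_n\leq C\kappa\|\bv\|$ and, by \eqref{e:G},
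\begin{equation}
\label{e:H}
\varlimsup\big(\|\bp_n-\bv\|+\|\bq_n-\bv\|\big)\leq C\kappa\|\bv\|.
\end{equation}
Both \ref{t:1iii} and the boundedness claim in \ref{t:1ii} follow.

Now let $\bH$ be finite-dimensional. By \ref{t:1i}, there is a
subsequence of indices $n$ along which
$1\leq\|\bx_n\|=\max_{j\leq n}\|\bx_j\|\to\pinf$. By \eqref{e:B},
there is a constant $C_0$ such that, for these indices,
$\max_{j<n}\|\by_j\|<R_n=C_0\|\bx_n\|$. Then \eqref{e:zR} and
\eqref{e:D} yield $\|\bx_n-\bz_{R_n}\|\leq\|\bx_0-\bz_{R_n}\|$, that is,
\begin{equation}
\label{e:rec}
\|\bx_n\|^2-\|\bx_0\|^2\leq 2\scal{\bx_n-\bx_0}{\bz_{R_n}}.
\end{equation}
Along a further subsequence, $\bx_n/\|\bx_n\|\to\ba$ and
$\bz_{R_n}/R_n\to\bb$, and \eqref{e:rec} gives
$\scal{\ba}{\bb}\geq 1/(2C_0)$. Thus $\scal{\bx_n}{\bb}\to\pinf$ along
that subsequence. On the other hand, dividing \eqref{e:zR} by $R=R_n$
and passing to the limit, we get $\scal{\bb}{\by^*}\leq 0$ for every
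$\by^*\in\ran\bM$. The whole sequence $(\scal{\bx_n}{\bb})_{n\in\NN}$
is therefore nondecreasing. Consequently, it tends to $\pinf$, and so
does $(\|\bx_n\|)_{n\in\NN}$.

\ref{t:1a}:
Let $n\geq 1$ and set $t=s_{n-1}+\xi_{n-1}$. Monotonicity gives
\begin{equation}
\pi_n\leq\scal{\bx_n-\by_{n-1}}{\by_n^*}
+\scal{\by_{n-1}-\by_n}{\by_{n-1}^*}\leq t\xi_n+(t+\xi_n)t,
\end{equation}
so that $\xi_n\leq C(t+\omega_n)$ by \eqref{e:A}. Set $N=P+1$ and
$E_n=\sum_{j=1}^Ns_{n-j}$. Applying \eqref{e:B} to $\xi_{n-1}$, we
obtain $\xi_n\leq C(\eta_n+\eta_{n-1}+E_n)$. Since $\xi_n\geq\|\bv\|>0$
and $\eta_n\to 0$, there is a constant $C_1$ such that, for $n$ large,
\begin{equation}
\|\bv\|\leq\xi_n\leq C_1E_n\quad\text{and hence}\quad
s_n\leq C_1\theta_nE_n.
\end{equation}
Set $U_n=\sum_{j=1}^N(N+1-j)s_{n-j}$. Then $E_n\leq U_n\leq NE_n$ and,
for $n$ large,
\begin{equation}
U_{n+1}=U_n+Ns_n-E_n\leq\Big(1+C_1N\theta_n-\frac1N\Big)U_n
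\leq\exp\Big(C_1N\theta_n-\frac1N\Big)U_n.
\end{equation}
As $U_n\geq\|\bv\|/C_1$ eventually, this forces
$\varliminf\Theta_n/n\geq 1/(C_1N^2)$. Moreover, $\bp_n$ is a convex
combination of $(\by_j^*)_{j<n}$, and it thus lies in
$\overline{\ran}\,\bM$. The second claim therefore follows from
\begin{equation}
\label{e:low}
\|\bx_n-\bx_0\|\geq\Theta_n\|\bv\|.
\end{equation}

\ref{t:1b}:
Let $(\bz,\bz^*)\in\gra\bM$. Since
$\scal{\bz-\by_j}{\by_j^*}\leq\scal{\bz-\by_j}{\bz^*}$, summing
\eqref{e:D} gives
\begin{equation}
\|\bx_n-\bz\|^2\leq\|\bx_0-\bz\|^2+2\Theta_n\scal{\bz}{\bz^*}
+\Theta_n^2\scal{\bq_n}{\bz^*}.
\end{equation}
Hence $\varliminf\scal{\bq_n}{\bz^*}\geq\|\bv\|^2$ by \eqref{e:low}.

\ref{t:1c}:
We have $\Theta_n^{-2}\sum_{j<n}\theta_j^2\leq
\Theta_n^{-1}\sum_{j<n}\theta_j(\theta_j/\Theta_{j+1})\to 0$, where
the terms with $\theta_j=0$ are omitted. Thus $\kappa=0$ in
\eqref{e:H}. The last claim follows from $\bx_n/\Theta_n\to-\bv$.

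\ref{t:1d}:
We always have $\theta_n\leq 2\beta$. If $P=0$, then \eqref{e:B} gives
$\theta_n\leq 2\xi_n/\|\by_n^*\|\leq C(1+\eta_n/\|\bv\|)$.

\ref{t:1e}:
Here $Q_n=O(\Theta_n)$, and \eqref{e:F} with $\bz^*=\bv$ gives
$V_n=O(\sqrt{\Theta_n})$. We conclude by \eqref{e:G} and \ref{t:1a}.
\end{proof}

We turn to Problem~\ref{prob:1}. Set $\HH=\bigoplus_{i\in I}\HH_i$,
$\GG=\bigoplus_{k\in K}\GG_k$, $\bH=\HH\oplus\GG$, and
$L\colon\HH\to\GG\colon x\mapsto(\sum_{i\in I}L_{k,i}x_i)_{k\in K}$.
As in \cite{Bui22}, define
\begin{equation}
\label{e:AS}
\bA(x,v^*)=\prod_{i\in I}(A_ix_i-z_i^*)\times
\prod_{k\in K}(B_k^{-1}v_k^*+r_k)
\quad\text{and}\quad\bS(x,v^*)=(L^*v^*,-Lx).
\end{equation}
Then $\bA$ is maximally monotone, $\bS$ is skew, and $\bM=\bA+\bS$
satisfies $\zer\bM=\bs{Z}$. Furthermore, $(w^*,w)\in\ran\bM$ precisely
when \eqref{e:kt} is solvable with the data $(z_i^*+w_i^*)_{i\in I}$
and $(r_k-w_k)_{k\in K}$. Thus $\bv$ is the smallest perturbation that
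brings the data into the closure of the set of solvable data. For
$\beta=\pinf$, the algorithm below contains that of
\cite[Corollary~4]{Bui22}, which originates in \cite{MaPr18}.

\begin{corollary}
\label{c:1}
In Problem~\ref{prob:1}, fix $T\in\NN$, $D\in\NN$,
$\varepsilon\in\left]0,1\right[$, $\delta\in\left]0,1\right[$,
$\beta\in\left]0,\pinf\right]$, and
$((x_{i,0})_{i\in I},(v_{k,0}^*)_{k\in K})\in\bH$. Let
$I_n\subset I$ and $K_n\subset K$ satisfy $I_0=I$, $K_0=K$,
$\bigcup_{j=n}^{n+T}I_j=I$, and $\bigcup_{j=n}^{n+T}K_j=K$ for every
$n\in\NN$. For all $n$, $i$, and $k$, let $c_i(n)$ and $d_k(n)$ be in
$\NN\cap[n-D,n]$, let $\gamma_{i,n}$ and $\mu_{k,n}$ be in
$[\varepsilon,1/\varepsilon]$, and let
$\lambda_n\in[\varepsilon,2-\varepsilon]$. Iterate
\begin{equation}
\label{e:ps}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\text{for every}\;i\in I_n\\
\left\lfloor
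\begin{array}{l}
\text{choose}\;e_{i,n}\in\HH_i;\quad
l_{i,n}^*=\sum_{k\in K}L_{k,i}^*v_{k,c_i(n)}^*\\
a_{i,n}=J_{\gamma_{i,n}A_i}\big(x_{i,c_i(n)}
+\gamma_{i,n}(z_i^*-l_{i,n}^*)+e_{i,n}\big)\\
a_{i,n}^*=\gamma_{i,n}^{-1}(x_{i,c_i(n)}-a_{i,n}+e_{i,n})-l_{i,n}^*
\end{array}
\right.\\
\text{for every}\;k\in K_n\\
\left\lfloor
\begin{array}{l}
\text{choose}\;f_{k,n}\in\GG_k;\quad
l_{k,n}=\sum_{i\in I}L_{k,i}x_{i,d_k(n)}\\
b_{k,n}=r_k+J_{\mu_{k,n}B_k}\big(l_{k,n}+\mu_{k,n}v_{k,d_k(n)}^*
+f_{k,n}-r_k\big)\\
b_{k,n}^*=v_{k,d_k(n)}^*+\mu_{k,n}^{-1}(l_{k,n}-b_{k,n}+f_{k,n})
\end{array}
\right.\\
(\forall i\in I\smallsetminus I_n)\;\;
(a_{i,n},a_{i,n}^*)=(a_{i,n-1},a_{i,n-1}^*)\\
(\forall k\in K\smallsetminus K_n)\;\;
(b_{k,n},b_{k,n}^*)=(b_{k,n-1},b_{k,n-1}^*)\\
(\forall i\in I)\;\;
t_{i,n}^*=a_{i,n}^*+\sum_{k\in K}L_{k,i}^*b_{k,n}^*\\
(\forall k\in K)\;\;t_{k,n}=b_{k,n}-\sum_{i\in I}L_{k,i}a_{i,n}\\
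\pi_n=\sum_{i\in I}\scal{x_{i,n}-a_{i,n}}{t_{i,n}^*}
+\sum_{k\in K}\scal{v_{k,n}^*-b_{k,n}^*}{t_{k,n}}\\
\tau_n=\sum_{i\in I}\|t_{i,n}^*\|^2+\sum_{k\in K}\|t_{k,n}\|^2\\
\theta_n=\lambda_n\min\{\beta,\pi_n/\tau_n\}\;\text{if}\;\pi_n>0,\;
\text{and}\;\theta_n=0\;\text{otherwise}\\
(\forall i\in I)\;\;x_{i,n+1}=x_{i,n}-\theta_nt_{i,n}^*\\
(\forall k\in K)\;\;v_{k,n+1}^*=v_{k,n}^*-\theta_nt_{k,n}.
\end{array}
\right.
\end{array}
\end{equation}
Assume that, for every $n\in\NN$, $i\in I_n$, and $k\in K_n$,
\begin{equation}
\label{e:err}
\begin{cases}
\scal{x_{i,c_i(n)}-a_{i,n}}{e_{i,n}}\geq
-\delta\|x_{i,c_i(n)}-a_{i,n}\|^2\\
\scal{v_{k,d_k(n)}^*-b_{k,n}^*}{f_{k,n}}\geq
-\delta\mu_{k,n}\|v_{k,d_k(n)}^*-b_{k,n}^*\|^2\\
\scal{a_{i,n}^*+l_{i,n}^*}{e_{i,n}}\leq
\delta\gamma_{i,n}\|a_{i,n}^*+l_{i,n}^*\|^2\\
\scal{b_{k,n}-l_{k,n}}{f_{k,n}}\leq\delta\|b_{k,n}-l_{k,n}\|^2,
\end{cases}
\end{equation}
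each inequality being imposed whenever its block is active. Then all
the conclusions of Theorem~\ref{t:1} hold, with $P=T+D$, for the
operators \eqref{e:AS} and the sequences
\begin{equation}
\bx_n=\big((x_{i,n})_{i\in I},(v_{k,n}^*)_{k\in K}\big)
\quad\text{and}\quad
\by_n=\big((a_{i,n})_{i\in I},(b_{k,n}^*)_{k\in K}\big).
\end{equation}
\end{corollary}
\begin{proof}
We use the embedding of \cite{Bui22}. Fix $n\in\NN$. Let $n_i$ be the
largest $j\leq n$ such that $i\in I_j$, and let $m_k$ be the largest
$j\leq n$ such that $k\in K_j$. Define
\begin{equation}
\begin{cases}
\bF_n(x,v^*)=\big((\gamma_{i,n_i}^{-1}x_i)_{i\in I},
(\mu_{k,m_k}v_k^*)_{k\in K}\big)\\
\bu_n=\big((x_{i,c_i(n_i)})_{i\in I},
(v_{k,d_k(m_k)}^*)_{k\in K}\big)\\
\be_n^*=\bS\bu_n-\big((l_{i,n_i}^*)_{i\in I},
(-l_{k,m_k})_{k\in K}\big)\\
\bff_n^*=\big((\gamma_{i,n_i}^{-1}e_{i,n_i})_{i\in I},
(f_{k,m_k})_{k\in K}\big)\\
\ba_n^*=\big((a_{i,n}^*)_{i\in I},(b_{k,n})_{k\in K}\big).
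\end{cases}
\end{equation}
The operator $\bF_n$ is $\varepsilon$-strongly monotone and
$(1/\varepsilon)$-Lipschitzian. Read block by block, the resolvent
steps of \eqref{e:ps} state that
\begin{equation}
\ba_n^*\in\bA\by_n\quad\text{and}\quad
\bF_n\by_n+\ba_n^*=\bF_n\bu_n-\bS\bu_n+\be_n^*+\bff_n^*,
\end{equation}
while $\ba_n^*+\bS\by_n=((t_{i,n}^*)_{i\in I},(t_{k,n})_{k\in K})$.
Hence \eqref{e:ps} has the form \eqref{e:alg}. Since
\begin{equation}
\ba_n^*+\bS\bu_n-\be_n^*=\big((a_{i,n_i}^*+l_{i,n_i}^*)_{i\in I},
(b_{k,m_k}-l_{k,m_k})_{k\in K}\big),
\end{equation}
we obtain \eqref{e:rel} by writing \eqref{e:err} at the iterations
$n_i$ and $m_k$, dividing the first and third lines by
$\gamma_{i,n_i}$, and summing over the blocks. Finally, for each
block, there is $m\in\NN\cap[n-P,n]$ such that $\bu_n$ agrees with
$\bx_m$, and $\bS\bu_n-\be_n^*$ with $\bS\bx_m$, on that block. With
$N=\operatorname{card}I+\operatorname{card}K$ and
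$\Delta_n=\sum_{j=1}^P\|\bx_{n-j+1}-\bx_{n-j}\|$, it follows that
$\|\bu_n-\bx_n\|\leq N\Delta_n$ and
$\|\bS\bu_n-\be_n^*-\bS\bx_n\|\leq N\|\bS\|\Delta_n$. Thus
\eqref{e:lag} holds with $\eta_n=0$ and $\chi=N(1+2\|\bS\|)$.
\end{proof}

In convex minimization, the two components of $\bv$ measure dual and
primal infeasibility separately, and strong duality suffices for
\eqref{e:ps} to compute the optimal value when there is no
Kuhn--Tucker point. Item \ref{c:2i} below is a range formula of
Br\'ezis--Haraux type \cite{Brez76}, which we prove for completeness.
Item \ref{c:2ii} is an asynchronous counterpart of results of
\cite{Ryu19} on the Douglas--Rachford method.

\begin{corollary}
\label{c:2}
In Corollary~\ref{c:1}, suppose that $A_i=\partial\varphi_i$ and
$B_k=\partial\psi_k$, where $\varphi_i$ and $\psi_k$ are proper, lower
semicontinuous, and convex. Set
$\varphi(x)=\sum_{i\in I}(\varphi_i(x_i)-\scal{x_i}{z_i^*})$ and
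$\psi(y)=\sum_{k\in K}\psi_k(y_k-r_k)$.
\begin{enumerate}
\item\label{c:2i}
$\overline{\ran}\,\bM=\overline{\dom\varphi^*+L^*(\dom\psi^*)}\times
\overline{\dom\psi-L(\dom\varphi)}$.
\item\label{c:2ii}
Suppose that $\bs{Z}=\varnothing$ and that
$\inf_{x\in\HH}(\varphi(x)+\psi(Lx))$ and
$\sup_{v^*\in\GG}(-\varphi^*(-L^*v^*)-\psi^*(v^*))$ equal the same
real number $\vartheta$. Set $a_j=(a_{i,j})_{i\in I}$,
$b_j=(b_{k,j})_{k\in K}$, and
$(\overline{a}_n,\overline{b}_n)
=\Theta_n^{-1}\sum_{j<n}\theta_j(a_j,b_j)$. Then
$\overline{b}_n-L\overline{a}_n\to 0$ and
$\varphi(\overline{a}_n)+\psi(\overline{b}_n)\to\vartheta$.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:2i}:
We have $\bA=\partial h$, where $h(x,v^*)=\varphi(x)+\psi^*(v^*)$, and
the right-hand side is the closure of $\dom h^*+\bS(\dom h)$, a set
that contains $\ran\bM$. Conversely, let $\bc=\bb^*+\bS\bb$ with
$\bb\in\dom h$ and $\bb^*\in\dom h^*$. For $t>0$, set
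$\bz=J_{t\bM}(\bb+t\bc)$ and $\bz^*=\bc+(\bb-\bz)/t\in\bM\bz$. Since
$\bz^*-\bS\bz\in\partial h(\bz)$, the Fenchel--Young inequality gives
\begin{equation}
-t\|\bz^*-\bc\|^2=\scal{\bz-\bb}{(\bz^*-\bS\bz)-\bb^*}
\geq\scal{\bb}{\bb^*}-h(\bb)-h^*(\bb^*).
\end{equation}
Letting $t\to\pinf$ shows that $\bc\in\overline{\ran}\,\bM$.

\ref{c:2ii}:
Both problems are feasible, so that $\bv=\bO$ by \ref{c:2i}. Hence
$\Theta_n\to\pinf$, and $\overline{b}_n-L\overline{a}_n$, which is the
second component of $\bp_n$, tends to $0$. Let
$x\in\dom(\varphi+\psi\circ L)$. The subgradient inequalities at $a_j$
and $b_j$ give
$\varphi(a_j)+\psi(b_j)-\varphi(x)-\psi(Lx)
\leq\scal{\by_j-(x,0)}{\by_j^*}$. By convexity and \eqref{e:D},
\begin{equation}
\varphi(\overline{a}_n)+\psi(\overline{b}_n)\leq\varphi(x)+\psi(Lx)
+\frac{\|\bx_0-(x,0)\|^2}{2\Theta_n}.
\end{equation}
On the other hand, for every $v^*\in\GG$,
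$\varphi(\overline{a}_n)+\psi(\overline{b}_n)\geq
-\varphi^*(-L^*v^*)-\psi^*(v^*)
+\scal{\overline{b}_n-L\overline{a}_n}{v^*}$. It remains to let
$n\to\pinf$ and to optimize over $x$ and $v^*$.
\end{proof}

Theorem~\ref{t:1} is weaker than Fact~\ref{f:1} in several respects,
and we now show that this is unavoidable. First, the growth condition
in Theorem~\ref{t:1}\ref{t:1c} cannot be dropped. Without a cap, a
delay of one iteration can send the iterates to infinity exponentially
fast, in a direction that certifies nothing.

\begin{example}
\label{ex:1}
Take $I=\{1,2\}$ and let $K$ be a singleton, whose index we omit. Let
all the spaces be $\RR$, $A_1=A_2=B=0$, $(z_1^*,z_2^*)=(-1,1)$, $r=0$,
and $Lx=x_1+10x_2$. Then $\ran\bM=\{(1,-1)\}\times\RR$ and
$\bv=(1,-1,0)$. Run \eqref{e:ps} with all the blocks active, no
errors, $\beta=\pinf$, $c_i(n)=n$, $d(n)=\max\{n-1,0\}$,
$(\gamma_{1,n},\gamma_{2,n},\mu_n)=(3,0.01,1)$,
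$\bx_0=(0,0,-0.58)$, and
\begin{equation}
\lambda_0=\frac{2}{9\times 1.328},\qquad
\lambda_n=\frac{0.3\times 2^n}{1.528+0.19\times 2^n}\quad(n\geq 1).
\end{equation}
These relaxations lie in $[0.16,1.58]$. For every $n$, we have
$b_n^*=0$ and $(t_{1,n}^*,t_{2,n}^*)=(1,-1)$, whence
$(x_{1,n},x_{2,n})=-\Theta_n(1,-1)$ and
\begin{equation}
\begin{cases}
t_n=2.9+4v_n^*+v_{d(n)}^*-9(\Theta_n-\Theta_{d(n)})\\
\pi_n=3.01+(2.9+t_n)v_n^*\\
\tau_n=2+t_n^2.
\end{cases}
\end{equation}
Thus $t_0=0$, $\pi_0=1.328$, and $\theta_0=1/9$. By induction, for
every $n\geq 1$,
\begin{equation}
v_n^*=\frac{2^n}{10}-0.78,\quad t_n=-1,\quad
\pi_n=1.528+0.19\times 2^n,\quad\theta_n=\frac{2^n}{10}.
\end{equation}
Hence $\|\bx_n\|$ grows like $2^n$ and $\bp_n\to\bp=(1,-1,-1)\neq\bv$.
Moreover, $\inf_{\bz^*\in\ran\bM}\scal{\bp}{\bz^*}=-\infty$, so that
$(\bq_n)$ cannot be replaced by $(\bp_n)$ in
Theorem~\ref{t:1}\ref{t:1b}.
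\end{example}

Second, the rate in Theorem~\ref{t:1}\ref{t:1e} is sharp and
$(\by_n^*)_{n\in\NN}$ need not converge strongly to $\bv$, even for
exact synchronous projective splitting with constant parameters.

\begin{example}
\label{ex:2}
Let $I$ and $K$ be singletons, whose indices we omit, let $\HH$ have
an orthonormal basis $(o_n)_{n\in\NN}$, and set
$w_n=3\sum_{j<n}o_j+6o_n$ and $w_n^*=o_n-2o_{n+1}$. Then
$\scal{w_n}{w_n^*}=6$, $\|w_n^*\|^2=5$, and, for $m<n$,
\begin{equation}
\big(\scal{w_n-w_m}{w_n^*-w_m^*},\,\|w_n^*-w_m^*\|^2\big)=
\begin{cases}
(21,14),&\text{if}\;n=m+1;\\
(15,10),&\text{otherwise.}
\end{cases}
\end{equation}
Therefore $\{(0,0)\}\cup\{(w_n-w_n^*,w_n^*)\}_{n\in\NN}$ is a monotone
set. Let $A$ be a maximally monotone extension of it
\cite[Theorem~20.21]{Livre1}. Take $\GG=\RR$, $B^{-1}=0$, $L=0$,
$z^*=0$, and $r=1$. Then $\ran\bM=(\ran A)\times\{1\}$ and
$\bv=(0,1)\in\ran\bM$. Run \eqref{e:ps} with $T=D=0$, no errors,
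$\beta=\pinf$, $(\gamma_n,\mu_n,\lambda_n)=(1,1/13,1)$, and
$\bx_0=(w_0,0)$. If $x_n=w_n$, then $\by_n^*=(w_n^*,1)$, $\pi_n=5+13$,
$\tau_n=6$, $\theta_n=3$, and $x_{n+1}=w_n-3w_n^*=w_{n+1}$.
Consequently,
\begin{equation}
(\forall n\geq 1)\quad\|\bp_n-\bv\|=\frac{\|w_0-w_n\|}{3n}
=\frac{\sqrt{n+4}}{n}\quad\text{and}\quad\|\by_n^*-\bv\|=\sqrt{5}.
\end{equation}
\end{example}

Third, finite dimension is needed in Theorem~\ref{t:1}\ref{t:1ii}:
Fact~\ref{f:1}\ref{f:1ii} fails for the warped proximal algorithm,
even without errors or delays. We start from the planar rotations in
Edelstein's fixed-point-free isometry \cite{Edel64}. Proximal steps
damp each rotation towards its center, and the new ingredient is an
auxiliary component that allows us to undo this damping from time to
time.

\begin{proposition}
\label{p:1}
There is an instance of Theorem~\ref{t:1} in which $\bA$ is continuous
and affine, $\bS=\bO$, $\beta=\pinf$, the operators
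$(\bF_n)_{n\in\NN}$ are linear, $\bu_n=\bx_n$ and
$\be_n^*=\bff_n^*=\bO$ for every $n\in\NN$, $\zer\bM=\varnothing$, and
$\varliminf\|\bx_n-\bx_0\|=0$.
\end{proposition}
\begin{proof}
Complex Hilbert spaces are regarded as real ones through the real part
of the scalar product. Set $\mathcal{L}=L^2([0,1/2];\mathbb{C})$, with
variable $s$, set $\bH=\ell^2(\{1,2,\ldots\};\mathbb{C})\oplus
\mathcal{L}$ and $\bx_0=\bO$, and define
\begin{equation}
\bA\big((\zeta_k)_{k\geq 1},\phi\big)=
\big((\ii\omega_k(\zeta_k-c_k))_{k\geq 1},\,\ii s\phi\big),
\quad\text{where}\quad c_k=\sigma_k/\omega_k.
\end{equation}
The numbers $0<\omega_k\leq\sigma_k\leq 2^{-k}$ will be chosen below.
Being the sum of a bounded skew operator and a constant, $\bA$ is
maximally monotone. It has no zero, because $c_k\geq 1$ for every $k$.

A \emph{move} from a state $\bx$ consists in selecting $\by$ and
passing to $\bx-\bA\by$. Its \emph{pair} is
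$(\bd,\bd^*)=(\bx-\by,\bA\by)$. Since $\bA$ acts componentwise, moves
can be prescribed separately on each $\zeta_k$ and on $\phi$. We use
four kinds.

\emph{Discharging moves.}
For $t\in\NN$, set $\phi_t=\ii st(1-\ii s)^{-t}$. Note that
$\phi_0=0$. For $t\geq 1$, the move from $\phi_t$ with pair
\begin{equation}
d_t=-(1-\ii s)^{1-t},\qquad
d_t^*=\ii s(\phi_t-d_t)=\ii s\big(1+(t-1)\ii s\big)(1-\ii s)^{-t}
\end{equation}
leads to $\phi_t-d_t^*=\phi_{t-1}$. With
$\Lambda_m=\int_0^{1/2}s^m(1+s^2)^{-t}\,ds$, we have
\begin{equation}
\scal{d_t}{d_t^*}=t\Lambda_2,\qquad
\|d_t^*\|^2=\Lambda_2+(t-1)^2\Lambda_4,\qquad
\|d_t\|^2=\Lambda_0+\Lambda_2.
\end{equation}
Clearly $\Lambda_4\leq\Lambda_2/4$, and integrating the derivative of
$s^3(1+s^2)^{1-t}$ gives $(2t-5)\Lambda_4\leq 3\Lambda_2$. Using the
first bound for $t\leq 8$ and the second for $t\geq 9$, we find that
$\|d_t^*\|^2\leq(9/5)t\Lambda_2$. Since
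$(1+s^2)^{-t}\leq e^{-ts^2/2}$ on $[0,1/2]$, dominated convergence
gives $t^{(m+1)/2}\Lambda_m\to\int_0^{\infty}u^me^{-u^2}du$ as
$t\to\pinf$. Thus $\|d_t\|^2$, $\|d_t^*\|^2$, and
$\|s\phi_t\|^2=t^2\Lambda_4$ are all of exact order $t^{-1/2}$. Hence
$\|s\phi_t\|\to 0$, and there is $\Gamma\geq 1$ such that each pair
$(d,d^*)=(d_t,d_t^*)$ satisfies
\begin{equation}
\label{e:good}
\scal{d}{d^*}\geq\frac59\|d^*\|^2\quad\text{and}\quad
\|d\|\leq\Gamma\|d^*\|.
\end{equation}
Property \eqref{e:good} is stable under scaling and orthogonal sums.

\emph{Charging moves.}
Given $R>0$ and $\sigma>0$, we claim that there are integers
$T\geq 1$ and $N\geq 1$ such that $\phi$ can be brought from $0$ to
$R\phi_T$ in $N$ moves whose pairs satisfy
$\max\{\|d\|,\|d^*\|\}\leq\sigma/20$. Set
$U=(1-\ii s/2)/(1+\ii s/2)$, which has modulus $1$, and set
$\psi_m=(m/N)U^{m-N}R\phi_T$ and $\epsilon_m=N^{-1}U^{m+1-N}R\phi_T$.
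For $0\leq m<N$, the move from $\psi_m$ with pair
\begin{equation}
d=\frac{\ii s/2}{1+\ii s/2}\,\psi_m+\frac{\epsilon_m}{\ii s},\qquad
d^*=\ii s(\psi_m-d)=\frac{\ii s}{1+\ii s/2}\,\psi_m-\epsilon_m
\end{equation}
leads to $U\psi_m+\epsilon_m=\psi_{m+1}$. Both $\|d\|$ and $\|d^*\|$
are at most $R\|s\phi_T\|+R\|\phi_T/s\|/N$, and
$\phi_T/s\in\mathcal{L}$. It suffices to take $T$, and then $N$, large.

\emph{Proximal and resetting moves.}
The proximal move on the $k$th coordinate divides $\zeta_k-c_k$ by
$1+\ii\omega_k$. Its pair has $d=d^*$ and satisfies \eqref{e:good}.
The resetting move selects $c_k+\zeta_k/(\ii\omega_k)$ and leads to
$0$. Both preserve the disc $|\zeta_k-c_k|\leq c_k$, on which the pair
of the resetting move satisfies
$\max\{|d|,|d^*|\}\leq 3c_k/\omega_k$.

We now fix the parameters. Set $n_0=0$ and, for $k=1,2,\ldots$,
proceed as follows. Set $\sigma_k=2^{-k}/(1+n_{k-1})$ and take $R_k>0$
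such that $R_k\|d_1^*\|\geq 30\sum_{j<k}c_j/\omega_j$. Let $(T_k,N_k)$
be provided by the above claim for $(R_k,\sigma_k)$. Then take an
integer $n_k\geq\max\{40,n_{k-1}+N_k+T_k\}$ so large that
$\omega_k=\tan(2\pi/n_k)\leq\sigma_k$.

Between the times $n_{k-1}$ and $n_k$, the component $\phi$ first
rests at $0$, with pair $(0,0)$. It is then charged to $R_k\phi_{T_k}$
in $N_k$ moves, and discharged in $T_k$ moves so as to reach $0$ at
time $n_k$. Meanwhile, all the coordinates $\zeta_j$ make proximal
moves, with one exception: in the last move, those with $j<k$ are
reset. Up to time $n_k$, the $k$th coordinate has made only proximal
moves, so that
\begin{equation}
\zeta_{k,n}=c_k\big(1-\cos^n(2\pi/n_k)\,e^{-2\pi\ii n/n_k}\big)
\quad(0\leq n\leq n_k).
\end{equation}
Since $\cos^{n_k}(2\pi/n_k)\geq 1-2\pi^2/n_k\geq 1/2$, these moves
satisfy $\sigma_k/2\leq|d^*|\leq\sigma_k$. In particular, we have
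defined points $\bx_n$ and $\by_n$ of $\bH$. At time $n_k$, we have
$\phi=0$, $\zeta_j=0$ for $j<k$,
$|\zeta_k|\leq 2\pi^2c_k/n_k\leq\pi\sigma_k$, and
$|\zeta_j|\leq n_k\sigma_j\leq 2^{-j}$ for $j>k$. Hence
$\bx_{n_k}\to\bO$.

It remains to realize these moves through \eqref{e:alg}. Let
$n_{k-1}\leq n<n_k$ and $(\bd,\bd^*)=(\bx_n-\by_n,\bA\by_n)$. This pair
is the orthogonal sum of a pair $(g,g^*)$ satisfying \eqref{e:good}
and of the pair $(h,h^*)$ formed by the charging or resetting moves,
if any. We always have $\|g^*\|\geq\sigma_k/2$, and
$\|g^*\|\geq R_k\|d_1^*\|$ when $n=n_k-1$. Therefore
$\max\{\|h\|,\|h^*\|\}\leq\|g^*\|/10$, which gives $\bd^*\neq\bO$,
\begin{equation}
\scal{\bd}{\bd^*}\geq\frac{5/9-1/100}{1+1/100}\|\bd^*\|^2
\geq 0.54\|\bd^*\|^2,\quad\text{and}\quad
\|\bd\|\leq(\Gamma+1)\|\bd^*\|.
\end{equation}
Define
\begin{equation}
\lambda_n=\frac{\|\bd^*\|^2}{\scal{\bd}{\bd^*}}\quad\text{and}\quad
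\bF_n\colon\bx\mapsto\frac{\scal{\bd}{\bd^*}\bx+\scal{\bx}{\bd}\bd^*
-\scal{\bx}{\bd^*}\bd}{\|\bd\|^2}.
\end{equation}
Then $1/(\Gamma+1)\leq\lambda_n\leq 1/0.54<2$, and $\bF_n$ is
$0.54(\Gamma+1)^{-2}$-strongly monotone and $6$-Lipschitzian. Finally,
$\bF_n\bd=\bd^*$ means that $\by_n=(\bF_n+\bA)^{-1}(\bF_n\bx_n)$.
Thus \eqref{e:alg} produces $\by_n^*=\bd^*$, $\theta_n=1$, and
$\bx_{n+1}=\bx_n-\bA\by_n$, as required.
\end{proof}

\begin{remark}
\label{r:1}
We close with a comparison with \cite{Bui22} and the limits of our
results.
\begin{enumerate}
\item
The convergence statement of \cite[Theorem~3]{Bui22} is the case
$\beta=\pinf$, $P=0$, $\zer\bM\neq\varnothing$ of
Theorem~\ref{t:1}\ref{t:1i}; the two expressions for $\pi_n$ agree
because $\scal{\by_n}{\bS\by_n}=0$. For that same iteration,
Theorem~\ref{t:1} gives a complete alternative: either
$(\bx_n)_{n\in\NN}$ converges weakly to a zero of $\bM$, or there is no
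zero and $(\bx_0-\bx_n)/\Theta_n\to\bv$.
\item
The boundedness of the errors, which is assumed in
\cite[Theorem~3 and Corollary~4]{Bui22}, is not needed here. In the
consistent case, relative error criteria without such a bound were
already used for a related method in \cite{John22}.
\item
The kernels in Proposition~\ref{p:1} are not block-diagonal. We do not
know whether recurrent orbits also occur for \eqref{e:ps} when
$\bs{Z}=\varnothing$. By Theorem~\ref{t:1}, this would require
$\bv=\bO$ and an infinite-dimensional space.
\end{enumerate}
\end{remark}

\end{document}
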